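# Optimal variance and number of subspace switches for Newton-based stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies stochastic approximation in $\Re^N$ when each sample can be examined only on a $k$-dimensional affine subspace, a model suggested by the Newton scheme of Kulkarni and Borkar. We ask how rarely the subspace can be switched. The objective is smooth and strongly convex, the noise is light tailed, and the number of samples $n$ tends to infinity with $N$ and $k$ fixed. If $n$ is not known in advance, mean square error $O(1/n)$ requires order $\log n$ switches. For prescribed switching times we find the exact tradeoff between switches and variance when the Hessian and the noise are isotropic and $k$ divides $N$. If $n$ is known, order $\log\log n$ switches suffice to attain the variance that is optimal under Gaussian noise, which is a squared $k$-support norm. The same order is necessary for any polynomial rate. The optimal coefficient of $\log\log n$ is of order $(N/k)^2/\log(2N/k)$ for all $1\le k<N$. It is asymptotic to $(N/k)^2/\log(N/k)$ when $k$ and $N/k$ both grow.

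*Key words:* Stochastic approximation, subspace Newton methods, switching, oracle complexity, semialgebraic geometry.

## 1 Introduction

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. samples and consider the minimization of $V(x)=\mathbb E[h(x,\xi)]$ over $x\in\Re^N$. Fix constants $0<\mu<1<L$ and $\kappa>0$, and an integer $s\ge3$. Denote by $\mathscr C$ the class of problems that satisfy the following assumption.

**Assumption 1.1** *The function $h(\cdot,\xi)$ is $C^2$. The function $V$ is convex and $C^s$, with a minimizer $x^*$ in the closed unit ball. At every point of this ball, $\nabla^2V\succeq\mu I$, $\|\nabla^jV\|\le L$ for $2\le j\le s$, the derivatives $\nabla h$ and $\nabla^2h$ are unbiased for $\nabla V$ and $\nabla^2V$, and*
$$\mathbb E\exp\big((\|\nabla h-\nabla V\|+\|\nabla^2h-\nabla^2V\|)/\kappa\big)\le2 .$$

Write $H=\nabla^2V(x^*)$, $\Sigma(x)=\operatorname{Cov}\nabla h(x,\xi)$ and $\Sigma=\Sigma(x^*)$.

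Kulkarni and Borkar [12] obtain a problem of this kind by truncating a Hilbert space problem to $N$ basis functions. Because $N$ is large, they run a Newton iteration in a subspace of dimension $k$. They switch the subspace whenever the slow stepsizes used in it add up to a constant $T$. With stepsizes $1/n$ this makes about $(\log n)/T$ switches by time $n$. We ask what this rarity costs, and how few switches are possible. The following model idealizes their scheme. Throughout, $1\le k<N$ and $r=N/k$.

**Definition 1.1 ($k$-subspace method)** *At time $t$ the method chooses a $k$-dimensional affine subspace $X_t$, as a measurable function of its past observations and an independent random seed. It observes the field $x\mapsto\Pi_t\nabla h(x,\xi_t)$, $x\in X_t$, where $\Pi_t$ is the orthogonal projection on the directions of $X_t$. After $n$ samples it outputs a point $x_n$. A* switch *is a time $t$ with $X_{t+1}\ne X_t$.*

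*The method is* horizon-free *if its choices do not depend on $n$. A horizon-free method has* spacing $T>0$ *if its switches lie in a deterministic set with at most $(1+o(1))(\log n)/T$ elements up to $n$.*

Memory and computation are unrestricted. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $H^{-1}\Sigma^{1/2}$, and for $T\ge0$ put
$$\Lambda(T)=\inf\Big\{\sum_{i=1}^N\frac{\sigma_i^2}{b_i}\ :\ 1\ge b_1\ge\dots\ge b_N>0,\ \ \sum_ib_i\le k,\ \ b_{i+k}\le e^{-T}b_i\ \ (i\le N-k)\Big\}.\tag{1}$$
Then $\Lambda(0)$ is the squared $k$-support norm of $(\sigma_i)$ [1,14]. For $k=1$ it equals $(\sum\sigma_i)^2$, whereas full gradients give the asymptotic variance $\sum\sigma_i^2$ [17].

The paper makes three contributions. In each, $n\to\infty$ first, with $N$ and $k$ fixed.

1. *Variance.* With Gaussian noise, no method has worst-case mean square error below $(\Lambda(0)-o(1))/n$. When $n$ is known, error $(\Lambda(0)+o(1))/n$ is attained on all of $\mathscr C$ without knowledge of $H$ or $\Sigma$ (Theorems 1 and 3).

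2. *Unknown horizon.* Error $O(1/n)$ requires order $\log n$ switches, and spacing $T$ raises the lower bound to $\Lambda(T)$. If $k$ divides $N$ and $H,\Sigma$ are multiples of the identity, this bound is attained and equals
$$k\sigma_1^2\left(\frac{\sinh(rT/2)}{\sinh(T/2)}\right)^2\tag{2}$$
(Theorems 1 and 4). A fixed $T$ thus costs a factor exponential in $N/k$.

3. *Known horizon.* The variance $\Lambda(0)$ is attained with $(c_++o(1))\log\log n$ switches. Any polynomial rate that is uniform on $\mathscr C$ requires $c_-\log\log n-O(1)$ switches, even without noise. Both coefficients are of order $r^2/\log2r$, up to factors depending only on $s$, and for fixed $s$
$$c_\pm=(1+o(1))\frac{r^2}{\log r}\qquad\text{as }k\to\infty\text{ and }r\to\infty$$
(Theorems 2 and 3).

The lower bound in the third item is the main technical result. Section 2 reviews earlier work and the tools we use. Section 3 describes the algorithms, section 4 proves the lower bounds, section 5 analyses the algorithms and section 6 concludes.

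## 2 Background

### 2.1 Stochastic approximation in subspaces

The analysis in [12] concerns convergence and gives no rate. Chen et al. [6] compute the asymptotic covariance of averaged Kiefer–Wolfowitz schemes for given laws of the random directions. Our bounds range over all adaptive choices of direction. Wang, Ye and Na [19] show that sketching the Newton system need not cost statistical efficiency, but their method has the full sample gradient.

The variational form of the $k$-support norm is from [14]. The same allocation problem occurs in unbiased low rank approximation [2], and we realize the allocation by McNaughton's wrap-around rule [15]. Geometric round-robin schedules are familiar from contract scheduling [3]. In bandit problems, $\log\log n$ batches can suffice when the horizon is known [16]. That phenomenon comes from the noise, whereas ours comes from the nonlinearity of $\nabla V$.

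### 2.2 Order of convergence

Randomized subspace Newton methods converge linearly [11]. Fuji, Poirion and Takeda [10] prove that their version is in general no faster, so it needs order $\log n$ subspaces to reach accuracy $n^{-1/2}$. That result concerns one algorithm. Lower bounds for all methods are known in high dimension for oracles on affine manifolds of fixed dimension (Nemirovski; see the account in [13]). For exact function values see Dorn et al. [8], who also condition a random quadratic on affine slices. We know of no earlier lower bound that gives the dependence on $N/k$ at high accuracy.

Our pilot algorithm reuses one Hessian for many steps. This idea is due to Shamanskii [18] and was developed in [4,7]. Bounding the order of convergence through perturbations that earlier queries cannot detect goes back, in one variable, to Brent, Winograd and Wolfe [5].

### 2.3 Semialgebraic maps

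We use four standard facts [9, Chapters 2, 3, 6, 7].

- **(S1)** A set defined from semialgebraic sets by a first order formula is semialgebraic.
- **(S2)** One can choose a point from each nonempty fibre of a semialgebraic set by a semialgebraic map.
- **(S3)** Outside a Lebesgue null set, every point of the domain of a semialgebraic map is an interior point at which the map is differentiable.
- **(S4)** For a semialgebraic family of functions $\Re\to\Re$ there is a number $C$ such that, for each member, $\Re$ splits into at most $C$ points and intervals on which that member is continuous and monotone.

The use of such facts to obtain uniform analytic estimates follows [20]. Below, $C$ denotes a constant that may depend on $N$, $k$ and other fixed parameters. It never depends on the sample size or on the small parameter $\epsilon$.

## 3 The stochastic approximation algorithm

### 3.1 Choice of subspaces

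A gradient is determined by its projections $\Pi^1,\dots,\Pi^{\lceil r\rceil}$ on disjoint blocks of at most $k$ coordinates. A Hessian needs more subspaces. Subspaces of dimension less than $k$ may be enlarged arbitrarily.

**Lemma 3.1** *There are $p\le8r^2$ linear subspaces of dimension at most $k$ such that a symmetric $N\times N$ matrix is determined by its compressions to them. One can take $p\le(1+o(1))r^2$ as $k,r\to\infty$.*

*Proof:* For $k=1$ use the lines through the vectors $e_i$ and $e_i+e_j$. For $k\ge2$ split the coordinates into at most $4r$ cells of size at most $\lfloor k/2\rfloor$, and use all unions of two cells.

For the second claim let $g=\lfloor\min(k,r)^{1/2}\rfloor$, and split the coordinates into $g$ groups of size at most $\lceil N/g\rceil$. Let $q$ be the least prime that is at least $\lceil N/g\rceil/\lfloor k/g\rfloor$. Then $q\ge g$, and $q=(1+o(1))r$ by the prime number theorem. Split each group into $q$ cells of size at most $\lfloor k/g\rfloor$, indexed by $\mathbb F_q$. For $a,b\in\mathbb F_q$ take the union over $i\le g$ of cell $a+bi$ of group $i$. These $q^2$ sets cover every pair of coordinates from different groups. By the first construction, pairs within groups need $O(r^2/g)$ further sets. □

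### 3.2 The algorithm

Let $\nu$ be a large parameter. A *visit* at a point $z$ spends $\lceil\nu^{0.9}\rceil$ samples on one subspace through $z$. It records, at $z$, the sample mean and covariance of the projected gradient and the sample mean of the compressed Hessian.

Thus $\lceil r\rceil$ visits give an estimate $\widehat g$ of $\nabla V(z)$. Through a fixed linear map, $p$ visits give symmetric estimates of $\nabla^2V(z)$ and $\Sigma(z)$. We obtain $\widehat H$ from the first by clipping its eigenvalues to $[\mu,L]$. We obtain $\widehat\Sigma$ from the second by taking its positive part and adding $\nu^{-1/3}I$. Let $\Gamma$ be the projection on the unit ball and put $\ell=\lceil r/\log2r\rceil$.

**Algorithm 1. Pilot with parameter $\nu$**

1. Set $z=0$. Repeat $\lceil\sqrt{\log\log\nu}\,\rceil$ times: compute $\widehat g$ at $z$ and set $z=\Gamma(z-\widehat g/L)$.
2. Repeat the following cycle $\lceil\log\log_2\nu/\log(\ell+1)\rceil$ times.
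   - Compute $\widehat H$ at $z$.
   - Repeat $\ell$ times: compute $\widehat g$ at $z$ and set $z=\Gamma(z-\widehat H^{-1}\widehat g)$.
3. Compute $\widehat H$ and $\widehat\Sigma$ at $z$. Return $(z,\widehat H,\widehat\Sigma)$.

The visits occur at deterministic times. Their number is
$$(c_++o(1))\log\log\nu,\qquad c_+=\frac{p+\ell\lceil r\rceil}{\log(\ell+1)},\tag{3}$$
so for large $\nu$ they use at most $\nu^{0.95}$ samples.

**Algorithm 2. Known horizon $n$**

1. Run Algorithm 1 with $\nu=n$. Number the remaining times $0,\dots,n'-1$.
2. Diagonalize $\widehat\Sigma^{1/2}\widehat H^{-2}\widehat\Sigma^{1/2}=\sum_i\widehat\sigma_i^2u_iu_i^{\top}$, with $\widehat\sigma_i$ decreasing. Let $b$ solve (1) for $T=0$ and these $\widehat\sigma_i$. Put $n_i=\lceil b_i(n'-N)\rceil$ and $w_i=\widehat\Sigma^{-1/2}u_i$.
3. Starting from $0$, lay out consecutive runs of integers of lengths $n_1,\dots,n_N$. Let $\mathcal T_i$ be the $i$th run reduced modulo $n'$.
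4. At time $t$ use the subspace $z+\operatorname{span}\{w_i:t\in\mathcal T_i\}$. Let $\bar g_i$ be the mean of $\langle w_i,\nabla h(z,\xi_t)\rangle$ over $t\in\mathcal T_i$.
5. Output $x_n=\Gamma\big(z-\widehat H^{-1}\widehat\Sigma^{1/2}\sum_i\bar g_iu_i\big)$.

We have $n_i\le n'$ and $\sum n_i\le kn'$. Hence $|\mathcal T_i|=n_i$, and each time belongs to at most $k$ of these sets. Step 4 makes at most $N$ switches.

**Algorithm 3. Unknown horizon, spacing $T$**

1. At each time $\nu_i=\lceil2^{(1.1)^i}\rceil$ with $i$ large, interrupt step 2 and run Algorithm 1 with $\nu=\nu_i$. Let $(z_t,\widehat H_t)$ be the latest output available before time $t$, initially $(0,I)$.
2. At all other times $t\in[e^{jT},e^{(j+1)T})$, use the affine subspace through $z_t$ along the coordinate block numbered $j$ modulo $\lceil r\rceil$.
3. At time $n$, let $n_j$ be the number of times block $j$ has been used in step 2. Let $\bar z_j$ and $\bar g_j$ be the means of $z_t$ and $\Pi^j\nabla h(z_t,\xi_t)$ over these times. Output $x_n=\widehat H_n^{-1}\sum_j(\Pi^j\widehat H_n\bar z_j-\bar g_j)$, or $0$ if some $n_j=0$.

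## 4 Justification for the number of switches

We repeatedly use a standard property of Gaussian priors. When linear observations are chosen adaptively, the posterior is the same as if the realized choices had been fixed in advance.

### 4.1 A lower bound on the variance

Fix $H,\Sigma\succ0$ and a closed ball $U$ of positive radius. Consider the problems
$$h(x,\xi)=\tfrac12x^\top Hx-\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(H\theta,\Sigma),\qquad\theta\in U.\tag{4}$$
Here $x^*=\theta$. If $U$ lies in the unit ball, these problems belong to $\mathscr C$ for suitable $\mu,L,\kappa$. Put $R_n=\sup_{\theta\in U}n\,\mathbb E\|x_n-\theta\|^2$.

**Theorem 1** *The following hold for $k$-subspace methods on the problems (4), even if $H$ and $\Sigma$ are known.*

*(a) Whether or not the horizon is known, $\liminf R_n\ge\Lambda(0)$.*

*(b) If the method has spacing $T$, then $\limsup R_n\ge\Lambda(T)\ge\sigma_N^2e^{(\lceil r\rceil-1)T}$.*

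*(c) If the method is horizon-free and $\limsup R_n<\infty$, then the supremum over $\theta\in U$ of its expected number of switches by time $n$ is at least $c\log n$, for some $c>0$ and all large $n$.*

*Proof:* Put $\vartheta=\Sigma^{-1/2}H\theta$. The observation at time $t$ is equivalent to $P_t\zeta_t$, where $\zeta_t=\Sigma^{-1/2}\xi_t\sim\mathcal N(\vartheta,I)$ and $P_t$ is the orthogonal projection on $\Sigma^{1/2}\operatorname{Range}(\Pi_t)$. Let $\lambda_1(t)\ge\dots\ge\lambda_N(t)$ be the eigenvalues of $F_t=\sum_{u\le t}P_u$. They lie in $[0,t]$ and sum to $kt$. If the subspace is constant during $(t,t']$, then $F_{t'}-F_t$ has rank $k$, and Weyl's inequality gives
$$\lambda_{i+k}(t')\le\lambda_i(t).\tag{5}$$

Let $a=n^\eta$ with $0<\eta<1/2$. Give $\vartheta$ a Gaussian prior with covariance $I/a$, such that the mean of $\theta$ is the centre of $U$. The posterior covariance at time $t$ is $(aI+F_t)^{-1}$. We may project $x_t$ on $U$, and then the event $\theta\notin U$ contributes less than any power of $1/n$ to the Bayes risk. Von Neumann's trace inequality gives, uniformly in $t\le n$,
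$$R_t\ge\mathbb E\sum_i\frac{t\,\sigma_i^2}{a+\lambda_i(t)}-o(1)=\frac t{t+Na}\,\mathbb Ef(b(t))-o(1),\tag{6}$$
where $f(b)=\sum\sigma_i^2/b_i$ and $b_i(t)=(a+\lambda_i(t))/(t+Na)$. The $b_i(t)$ decrease in $i$, are at most $1$, and sum to at most $k$. Taking $t=n$ proves (a).

For (b) assume that $R=\limsup R_n<\infty$. Choose deterministic times $\lceil n^{2\eta}\rceil=t_0<\dots<t_J=n$, with $J\le(1+o(1))(\log n)/T$, such that the subspace is constant on each $(t_j,t_{j+1}]$. By (6), $\mathbb Ef(b(t_j))\le R+o(1)$ uniformly in $j$. Define $\beta$ by
$$\log\beta_i=\frac1{J+1}\sum_{j=0}^J\mathbb E\log b_i(t_j).$$
The $\beta_i$ decrease and are at most $1$. Jensen's inequality gives $\sum\beta_i\le k$ and $f(\beta)\le R+o(1)$.

By (5), $b_{i+k}(t_{j+1})\le b_i(t_j)(t_j+Na)/(t_{j+1}+Na)$. Taking logarithms and summing over $j$,
$$(J+1)\log\frac{\beta_{i+k}}{\beta_i}\le\mathbb E\log b_{i+k}(t_0)-\mathbb E\log b_i(n)-(1-2\eta)\log n+O(1).$$
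The first term on the right is nonpositive. The second is at most $\log(\mathbb Ef(b(n))/\sigma_N^2)=O(1)$. Hence $\beta_{i+k}\le e^{-(1-2\eta)T+o(1)}\beta_i$.

The bound on $f(\beta)$ keeps every $\beta_i$ away from zero. Passing to limit points, first as $n\to\infty$ and then as $\eta\to0$, gives a feasible point of (1) with value at most $R$. The second inequality in (b) holds because every feasible point has $b_N\le e^{-(\lceil r\rceil-1)T}$.

For (c) let $Q$ be a large integer, and let $a\le t\le n/Q$. If the subspace is constant during $(t,Qt]$, then $\lambda_N(Qt)\le t$ by (5). By (6) this event has probability at most $2(R+o(1))/(Q\sigma_N^2)<1/2$. There are order $\log n$ disjoint windows of this form. So the expected number of switches under the prior is at least of order $\log n$, and $\theta\notin U$ contributes $o(1)$ to it. □

This proof uses only that time $t$ reveals no more than $\Pi_t\xi_t$. It therefore also covers the recursion of [12] run on (4), whose iterates do not lie exactly in the current subspace.

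**Proposition 4.1** *If $r$ is an integer, $T>0$ and all $\sigma_i$ are equal, then $\Lambda(T)$ is given by (2).*

*Proof:* Put $W=\sum_{i,j=1}^r\cosh((i-j)T)=(\sinh(rT/2)/\sinh(T/2))^2$. Split a feasible $b$ into $k$ chains $b_c,b_{c+k},\dots$ of length $r$, with sums $S_c$. Within a chain,
$$S_c\sum_i\frac1{b_i}=\sum_{i,j}\cosh\log\frac{b_i}{b_j}\ge W.$$
Summing over chains and using $\sum S_c\le k$ gives $\sum_{i\le N}1/b_i\ge W\sum_c1/S_c\ge kW$. Equality holds for geometric chains with ratio $e^{-T}$ and sum $1$. □

### 4.2 A random quadratic

With a known horizon, the obstacle is that the curvature of $V$ must be learned again at each finer scale. We first study one scale.

Let $\mathbb S$ be the space of symmetric matrices of order $N+1$, with the Frobenius norm and the standard Gaussian measure $\gamma$. For an affine subspace $\mathcal F\subset\mathbb S$, let $\gamma_{\mathcal F}$ be $\gamma$ conditioned on $\mathcal F$. For $A\in\mathbb S$, let $A^\flat$ consist of its first $N$ rows and let $A^\circ$ be its leading $N\times N$ block. Put $\hat z=(z,1)$ and $q_A(z)=\frac12\hat z^\top A\hat z$.

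The restriction of $q_A$ to a $k$-dimensional affine subspace $X$ is equivalent to the compression of $A$ to $\widehat X=\operatorname{span}\{\hat z:z\in X\}$. It amounts to $(k+1)(k+2)/2$ linear observations of $A$.

Let $\frac12I\preceq M\preceq2I$ and $0<\epsilon\le1/10$. For $\|A\|<1/\epsilon$, the function $\frac12z^\top Mz+\epsilon^2q_A(z)$ has Hessian $M_A=M+\epsilon^2A^\circ$, with spectrum in $[0.4,2.1]$. Its minimizer $x=x(A)$ solves $Mx+\epsilon^2A^\flat\hat x=0$ and satisfies $\|x\|\le1/4$. Differentiating this equation gives
$$Dx(A)[\Delta]=-\epsilon^2M_A^{-1}B_A\Delta,\qquad\text{where }B_A\Delta=\Delta^\flat\hat x(A).\tag{7}$$
The adjoint $B_A^*v$ is the symmetric part of $(v,0)\hat x^\top$, so $B_AB_A^*\succeq\frac12I$.

Call a pair of positive integers $(m,K)$ *hard* if there is a constant $C$ with the following property. Take any $M$ and $\epsilon$ as above. Take any $k$-dimensional affine subspaces $X_1,\dots,X_m$, each a measurable function of the restrictions of $q_A$ to its predecessors. Then
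$$\gamma\big(\|A\|<1/\epsilon\ \text{ and }\ \operatorname{dist}(x(A),X_i)<\epsilon^K\text{ for some }i\le m\big)\le C\epsilon .$$

**Proposition 4.2** *The pair $(1,4)$ is hard. If $0<\delta<1/200$ and $2(k+1)\le\delta N$, there is a hard pair with*
$$m=1+\Big\lfloor\frac{(1-14\sqrt\delta)N^2}{(k+1)(k+2)}\Big\rfloor,\qquad K\le\frac{50\,r}{\delta^2}.$$

The essential feature is that $K$ is of order $N/k$, whatever the size of $N$. We need three lemmas.

**Lemma 4.1** *Let $g(w,A)$ be a bounded semialgebraic map on a semialgebraic set of pairs $(w,A)$, where $w$ is a finite dimensional parameter. There is a constant $C$ such that for all $w$, all affine subspaces $\mathcal F\subset\mathbb S$ and all $\lambda>0$,*
$$\gamma_{\mathcal F}\big(A\in\operatorname{dom}g(w,\cdot):\ \|D_{\mathcal F}\,g(w,A)\|\ge\lambda\big)\le C/\lambda .$$
*Here $D_{\mathcal F}$ is the derivative along $\mathcal F$, which exists almost everywhere by (S3).*

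*Proof:* Extend $g$ by zero. The restrictions of its coordinates to lines in $\mathbb S$ form a bounded semialgebraic family. By (S4) their total variations are uniformly bounded. By Fubini's theorem, each partial derivative along an orthonormal basis of the directions of $\mathcal F$ has uniformly bounded $L^1(\gamma_{\mathcal F})$ norm. Markov's inequality finishes the proof. □

The next lemma limits what one more subspace can reveal, even a subspace chosen with knowledge of $A$. It lets us treat a whole batch of adaptive choices as a single choice.

**Lemma 4.2** *Let $\mathcal F\subset\mathbb S$ be an affine subspace with direction space $\mathcal L$. Outside a set of $\gamma_{\mathcal F}$-measure at most $C\epsilon$, where $C$ depends only on $N$, every $A\in\mathcal F$ with $\|A\|<1/\epsilon$ has the following property. For every orthogonal projection $P$ on $\Re^{N+1}$, and all $\Delta,\Delta'$ in the unit ball of $\mathcal L$ with $\Delta P=0$ and $B_A\Delta=0$, there is $\Delta''\in\mathcal L$ with*
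$$P\Delta''P=0,\qquad B_A\Delta''=\Delta^\circ M_A^{-1}B_A\Delta',\qquad\|\Delta''\|\le\epsilon^{-3}.\tag{8}$$

*Proof:* Take $w=(M,\epsilon,\mathcal L)$, representing $\mathcal L$ by its orthogonal projection. By (S1) the set of $(w,A)$ at which the property fails is semialgebraic. By (S2) we can choose witnesses $P,\Delta,\Delta'$ to the failure as semialgebraic functions on this set.

Fix $w$ and $\mathcal F$. By (S3), almost every failing $A\in\mathcal F$ has a neighbourhood in $\mathcal F$ consisting of failing points, and $P$ and $\Delta$ are differentiable at $A$. Let a dot denote the derivative at $A$ in the direction $\Delta'(A)$. Clearly $\dot\Delta\in\mathcal L$.

Differentiating $\Delta P=0$ gives $\dot\Delta P=-\Delta\dot P$. Since $P\Delta=(\Delta P)^\top=0$, we obtain $P\dot\Delta P=0$. Differentiating $\Delta^\flat\hat x=0$ and using (7) gives
$$B_A\dot\Delta=-\Delta^\circ\dot x=\epsilon^2\Delta^\circ M_A^{-1}B_A\Delta'.$$
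So $\Delta''=\epsilon^{-2}\dot\Delta$ satisfies both equations in (8). It must therefore violate the norm bound, that is, $\|\dot\Delta\|>1/\epsilon$. By Lemma 4.1 applied to the map $\Delta$, this happens on a set of measure at most $C\epsilon$. □

The third lemma is deterministic. The matrices $G_t$ will describe the uncertainty about $x(A)$ after $t$ batches.

**Lemma 4.3** *Let $0<\delta<1$ and $0<\alpha\le\delta/N$. Let $G_0\succeq G_1\succeq\dots\succeq G_J\succeq0$ be $N\times N$ matrices with $G_0\succeq\alpha I$. Let $\mathcal K$ be a space of symmetric matrices of dimension at least $7\sqrt\delta N^2$. Suppose that for $1\le t\le J$ there is a subspace $\mathcal K_t\subset\mathcal K$ of codimension at most $\delta N^2$ such that*
$$\alpha\,EG_{t-1}E\preceq G_t\qquad\text{for all }E\in\mathcal K_t\text{ with }\|E\|_F\le1 .$$
*Then $G_J$ has more than $2\delta N$ eigenvalues that are at least $\alpha^{2Q+1}$, where $Q=\lceil(J+1)/\delta\rceil$.*

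*Proof:* The matrices $Z_t(a)=G_t(G_t+\alpha^{2a}I)^{-1}$ lie between $0$ and $I$. In the semidefinite order they increase with $a$ and decrease with $t$. We have
$$\sum_{a=1}^Q\sum_{t=0}^J\operatorname{tr}\big(Z_t(a+1)-Z_t(a)\big)\le(J+1)N .$$
So for some $1\le a\le Q$, the matrices $Z_t=Z_t(a)$ and $Z'_t=Z_t(a+1)$ satisfy $\operatorname{tr}(Z_t'-Z_t)\le\delta N$ for every $t$.

For symmetric $Y,Z$ put $\Phi(Y,Z)=\sum_E\operatorname{tr}(YEZE)$, where $E$ runs over an orthonormal basis of $\mathcal K$. This is a symmetric bilinear form, independent of the basis, and $\Phi(I,I)=\dim\mathcal K$. Over an orthonormal basis of all $N\times N$ matrices, $\sum_E\operatorname{tr}(YEZE^\top)=\operatorname{tr}Y\operatorname{tr}Z$. Hence
$$0\le\Phi(Y,Z)\le\operatorname{tr}Y\operatorname{tr}Z\qquad(Y,Z\succeq0).\tag{9}$$

Suppose, for a contradiction, that $\operatorname{tr}Z_J\le3\delta N$. Set $Z_{-1}=I$ and $Z_{J+1}=0$. We claim that
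$$\Phi(I-Z_{u+1},Z_u)\le3\delta N^2\qquad(-1\le u\le J).\tag{10}$$
For $u=J$ this follows from (9). For $u=-1$ it follows from (9) and $I-Z_0\preceq\alpha I$.

For $0\le u<J$, choose the basis of $\mathcal K$ to extend an orthonormal basis of $\mathcal K_{u+1}$. For basis elements in $\mathcal K_{u+1}$, the bound $Z_u\preceq\alpha^{-2a}G_u$ gives
$$\operatorname{tr}\big((I-Z'_{u+1})EZ_uE\big)\le\alpha^{-2a-1}\operatorname{tr}\big((I-Z'_{u+1})G_{u+1}\big)\le N\alpha\le\delta .$$
There are at most $N^2$ such elements. Each of the remaining elements, at most $\delta N^2$ in number, contributes at most $1$. Finally $\Phi(Z'_{u+1}-Z_{u+1},Z_u)\le\delta N^2$ by (9). These three bounds prove (10).

Put $D_t=Z_t-Z_{t+1}\succeq0$ for $-1\le t\le J$, so that $\sum D_t=I$. Then (10) reads $\sum_{t\le u\le t'}\Phi(D_t,D_{t'})\le3\delta N^2$ for each $u$. Multiplying by $\operatorname{tr}D_u$ and summing over $u$,
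$$\sum_{t\le t'}w(t,t')\,\Phi(D_t,D_{t'})\le3\delta N^3,\qquad w(t,t')=\sum_{u=t}^{t'}\operatorname{tr}D_u .$$
Thus the pairs with $w>\sqrt{3\delta}N$ contribute at most $\sqrt{3\delta}N^2$ to $\sum_{t\le t'}\Phi(D_t,D_{t'})$. By (9) the other pairs contribute at most $\sum_t(\operatorname{tr}D_t)\sqrt{3\delta}N=\sqrt{3\delta}N^2$. By symmetry,
$$\dim\mathcal K=\Phi(I,I)\le4\sqrt{3\delta}N^2<7\sqrt\delta N^2,$$
a contradiction.

So $\operatorname{tr}Z_J>3\delta N$. The eigenvalues of $G_J$ below $\delta\alpha^{2a}$ contribute at most $\delta N$ to this trace, and each other eigenvalue contributes at most $1$. Since $\delta\alpha^{2a}\ge\alpha^{2Q+1}$, the lemma follows. □

*Proof of Proposition 4.2:* We may assume $\epsilon$ small, by enlarging $C$. We work on the event $\|A\|<1/\epsilon$. Let $\mathcal L_i$ be the space of matrices whose compressions to $\widehat X_1,\dots,\widehat X_i$ vanish. Given the first $i$ observations, the affine space $\mathcal F_i=A+\mathcal L_i$ and the subspace $X_{i+1}$ are known, and $A$ has law $\gamma_{\mathcal F_i}$.

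*Reduction.* It suffices to show that, outside an event of probability $C\epsilon$,
$$Dx(A)|_{\mathcal L_{m-1}}\ \text{ has }k+1\text{ singular values that are at least }\epsilon^{K-1}.\tag{11}$$
Indeed, fix $i\le m$ and condition on the first $i-1$ observations. Let $y(A)$ be $x(A)$ minus its orthogonal projection on $X_i$. Since $\mathcal L_{i-1}\supset\mathcal L_{m-1}$ and $\dim X_i=k$, (11) implies $\|D_{\mathcal F_{i-1}}y\|\ge\epsilon^{K-1}$. Apply Lemma 4.1 to $\epsilon^{-K}y$ on the set $\{\|y\|<\epsilon^K\}$, with parameter $(M,\epsilon,X_i)$. It shows that (11) and $\|y\|<\epsilon^K$ hold together with probability at most $C\epsilon$.

For $(m,K)=(1,4)$, statement (11) follows from (7) and $B_AB_A^*\succeq\frac12I$.

*Batches.* For the second pair, divide $X_1,\dots,X_{m-1}$ into $J$ consecutive batches of size $\lfloor\delta N/(2k+2)\rfloor\ge1$, the last possibly shorter. Then $J+1\le5r/\delta$. Let $\mathcal L^t$ be the space $\mathcal L_i$ at the end of batch $t$, with $\mathcal L^0=\mathbb S$. Let $P_t$ project on the span of the spaces $\widehat X_i$ in batch $t$. Its rank is at most $\delta N/2$.

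Apply Lemma 4.2 conditionally at the start of each batch. Outside an event of probability $C\epsilon$, its conclusion holds for all of $\mathcal L^0,\dots,\mathcal L^{J-1}$. Fix such an $A$. Since the conclusion holds for every $P$, we may use it with $P=P_t$.

Let $S_t$ be the restriction of $M_A^{-1/2}B_A$ to $\mathcal L^t$. Put $G_t=S_tS_t^*$, and let $\mathcal E_t$ be the image under $S_t$ of the unit ball. The $G_t$ decrease, and $G_0\succeq I/5$.

*The unobserved matrices.* The space $\mathcal M=\{\Delta\in\mathcal L^J:\Delta\hat x=0\}$ has dimension at least
$$\tfrac12N(N+1)-\tfrac12(m-1)(k+1)(k+2)\ge7\sqrt\delta N^2 .$$
Every $\Delta\in\mathcal M$ equals $[I,-x]^\top\Delta^\circ[I,-x]$. Hence the map $\Delta\mapsto E=M_A^{-1/2}\Delta^\circ M_A^{-1/2}$ is injective on $\mathcal M$, with $\|\Delta\|\le3\|E\|_F$. Let $\mathcal K$ be its image, and let $\mathcal K_t$ be the image of $\{\Delta\in\mathcal M:\Delta P_t=0\}$. The codimension of $\mathcal K_t$ in $\mathcal K$ is at most $(N+1)\delta N/2\le\delta N^2$.

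A matrix $\Delta''\in\mathcal L^{t-1}$ with $P_t\Delta''P_t=0$ belongs to $\mathcal L^t$. So (8) gives $E\,\mathcal E_{t-1}\subset3\epsilon^{-3}\mathcal E_t$ for $E$ in the unit ball of $\mathcal K_t$. Comparing support functions, $EG_{t-1}E\preceq9\epsilon^{-6}G_t$.

Lemma 4.3 now applies with $\alpha=\epsilon^7$. It shows that $G_J$ has at least $k+1$ eigenvalues that are at least $\epsilon^{14Q+7}$. By (7), $Dx(A)|_{\mathcal L_{m-1}}=-\epsilon^2M_A^{-1/2}S_J$, and this map has $k+1$ singular values that are at least $\epsilon^{7Q+6}$. This is (11) with $K=7Q+7\le50r/\delta^2$. □

### 4.3 An estimate of the number of switches

**Theorem 2** *For each $n$, consider a $k$-subspace method with known horizon $n$ that makes at most $\mathsf S_n$ switches. Suppose that $\sup_{\mathscr C}\mathbb E\|x_n-x^*\|^2=O(n^{-a})$ for some $a>0$, or merely that this holds over the noiseless problems in $\mathscr C$. Then*
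$$\mathsf S_n\ge c_-\log\log n-O(1).$$
*Here $c_-$ depends only on $N,k,s$. For all $1\le k<N$ it is at least $c(s)\,r^2/\log2r$, with $c(s)>0$. As $r\to\infty$ with $s$ fixed, uniformly in $k$,*
$$c_-\ge(1-o(1))\frac{N^2}{(k+1)(k+2)\log r}.$$

*Proof:* Let $(m,K)$ be hard. We show that one may take $c_-=m/\log(1+sK)$.

*The random objective.* Fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ for $\|z\|\le1/2$. For a small $\rho_0>0$ put
$$\epsilon_j=\rho_j^s,\qquad\rho_{j+1}=\rho_j\epsilon_j^K=\rho_j^{1+sK}.$$
Let $A_0,A_1,\dots$ be independent with law $\gamma$. Let $\tilde A_j=A_j$ if $\|A_j\|<1/\epsilon_j$, and $\tilde A_j=0$ otherwise.

Start from $V_0(x)=\frac12\|x\|^2$, $z_0=0$ and $M_0=I$. Suppose that on the open ball $U_j$ with centre $z_j$ and radius $\rho_j$, the function $V_j$ is quadratic with critical point $z_j$ and Hessian $M_j$. Define
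$$V_{j+1}(x)=V_j(x)+\rho_j^2\epsilon_j^2\,(\chi q_{\tilde A_j})\Big(\frac{x-z_j}{\rho_j}\Big).$$
For $\|x-z_j\|\le\rho_j/2$ this function is quadratic. Its Hessian is $M_{j+1}=M_j+\epsilon_j^2\tilde A_j^\circ$, and its critical point is $z_{j+1}=z_j+\rho_j\,x(\tilde A_j)$, where $x(\cdot)$ is computed with $(M,\epsilon)=(M_j,\epsilon_j)$. For small $\rho_0$ we have $\|M_j-I\|\le\sum_i\epsilon_i\le1/2$, and $U_{j+1}$ lies in the ball $\|x-z_j\|\le\rho_j/2$. So the induction continues.

The $j$th perturbation has $C^s$ norm at most $C\rho_j^{2-s}\epsilon_j=C\rho_j^2$. For small $\rho_0$, the limit $V=\lim V_j$ therefore defines a noiseless problem $h=V$ in $\mathscr C$. Its minimizer is $x^*=\lim z_j$, and for every $j$
$$\|x^*-z_j\|\le\rho_j/2,\qquad V=V_j\ \text{ outside }U_j.\tag{12}$$

*Each scale costs $m$ subspaces.* Fix the seed of the method. List its successive subspaces as $X_1,X_2,\dots$, with a new entry at each switch. Append a subspace through the output $x_n$ and repeat it forever. Each entry is a function of the restrictions of $V$ to the earlier entries, and $x_n\in X_{\mathsf S_n+2}$.

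Let $\tau_j$ be the first index at which the subspace meets $U_j$, or $\infty$ if there is none. We claim that
$$\mathbb P(\tau_j<\infty,\ \tau_{j+1}<\tau_j+m)\le C\epsilon_j.\tag{13}$$
Condition on $A_0,\dots,A_{j-1}$. By (12) these determine $\tau_j$ and $X_1,\dots,X_{\tau_j}$. From $X_{\tau_j}$ onward, run the method against the function defined like $V_{j+1}$ but with $A_j$ in place of $\tilde A_j$. If the method is undefined on some of these observations, extend it arbitrarily.

In the coordinates $(x-z_j)/\rho_j$, each observation of this run is determined by the restriction of $q_{A_j}$ to the chosen subspace. So the run is a strategy of the kind in the definition of a hard pair. If $\|A_j\|<1/\epsilon_j$, then by (12) it agrees with the true run up to and including the choice of $X_{\tau_{j+1}}$. A subspace meets $U_{j+1}$ exactly when its rescaled distance from $x(A_j)$ is less than $\epsilon_j^K$. Since $\gamma(\|A_j\|\ge1/\epsilon_j)\le C\epsilon_j$, hardness gives (13).

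*Conclusion.* Choose $\rho_0$ so small that the bounds (13) sum to at most $1/2$. This choice does not depend on $n$ or on the method. With probability at least $1/2$ we then have $\tau_j>jm$ for every $j$. On this event $x_n\notin U_j$ for $j=\lceil(\mathsf S_n+2)/m\rceil$, and (12) gives $\|x_n-x^*\|\ge\rho_j/2$. Averaging over $V$ and the seed,
$$O(n^{-a})\ge\tfrac18\rho_j^2=\tfrac18\rho_0^{\,2(1+sK)^j}.$$
Hence $j\log(1+sK)\ge\log\log n-O(1)$, which is the asserted bound.

For large $r$ use Proposition 4.2 with $\delta=1/\log r$. Its hypotheses hold because $2(k+1)\le4N/r$. Then $m\ge(1-o(1))N^2/((k+1)(k+2))$ and $\log(1+sK)\le(1+o(1))\log r$, which proves the last claim. The bound for all $k<N$ follows from $(k+1)(k+2)\le6k^2$ when $r$ is large, and from the pair $(1,4)$ when $r$ is bounded. □

Counting the scalars revealed by a subspace cannot give this constant. Suppose that a visit returned $k^2/2$ first or second partial derivatives of our choice, and that $k^2\ge2N$. A Hessian would still cost about $r^2$ visits, but a gradient would cost one. Algorithm 1 with $\ell\approx r^2/\log r$ would then need asymptotically half the number in Theorem 2.

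## 5 Convergence analysis

All estimates in this section are uniform over $\mathscr C$.

### 5.1 Convergence of the pilot

Integrating $\nabla^2h$ along a segment shows that $\nabla h(\cdot,\xi)$ is Lipschitz in mean square on the unit ball. Hence $\|\Sigma(z)-\Sigma\|\le C\|z-x^*\|$ there.

**Lemma 5.1** *Put $\eta=\nu^{-2/5}$. For large $\nu$, with probability at least $1-\nu^{-4}$, the output of Algorithm 1 satisfies*
$$\|z-x^*\|+\|\widehat H-H\|\le C\eta,\qquad\Sigma(z)\preceq\widehat\Sigma,\qquad\|\widehat\Sigma-\Sigma\|\le C\nu^{-1/3}.$$

*Proof:* Given the past, each statistic recorded in a visit has error $O(\nu^{-0.45})$ in $L^{100}$, by the Marcinkiewicz–Zygmund inequality. So its error exceeds $\eta$ with probability $O(\nu^{-5})$. There are $O(\log\log\nu)$ visits, and we work on the event that no error exceeds $\eta$. Then every $\widehat g$ and $\widehat H$ is within $C\eta$ of its target.

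Let $e_0,\dots,e_\ell$ be the distances from $z$ to $x^*$ during one cycle of step 2. We have $\nabla V(z)=\bar H(z-x^*)$, where $\bar H$ is the mean of the Hessian over the segment from $x^*$ to $z$. The Hessian is Lipschitz, so for some $C_1\ge1$
$$e_{j+1}\le C_1\big((e_0+e_j+\eta)e_j+\eta\big).$$
Suppose that $e_0\le a$, where $4C_1\eta\le a\le1/(12C_1)$. By induction $e_j\le a$ and $e_{j+1}\le3C_1a\,e_j+C_1\eta$. Thus $e_\ell\le(3C_1a)^\ell a+2C_1\eta$, and so
$$6C_1e_\ell\le\max\big\{(6C_1a)^{\ell+1},\,24C_1^2\eta\big\}.\tag{14}$$

Each iteration of step 1 replaces an error $e$ by at most $(1-\mu/L)e+C\eta$. For large $\nu$, step 2 therefore starts with error at most $1/(12C_1)$. By (14), the error $e$ after $i$ cycles satisfies
$$6C_1e\le\max\{2^{-(\ell+1)^i},\,24C_1^2\eta\}.$$
After the last cycle the first entry is at most $1/\nu$, so $\|z-x^*\|\le C\eta$. The claims about $\widehat H$ and $\widehat\Sigma$ follow, since $\eta=o(\nu^{-1/3})$. □

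### 5.2 Convergence with a known horizon

**Theorem 3** *Algorithm 2 makes at most $(c_++o(1))\log\log n$ switches and satisfies, uniformly over $\mathscr C$,*
$$n\,\mathbb E\|x_n-x^*\|^2\le\Lambda(0)+o(1).$$
*For all $1\le k<N$, the coefficient $c_+$ is at most an absolute constant times $r^2/\log2r$. As $k,r\to\infty$, $c_+\le(1+o(1))r^2/\log r$.*

*Proof:* The claims about switches follow from (3), Lemma 3.1 and the choice of $\ell$.

The error is at most $2$, so the exceptional event of Lemma 5.1 is negligible. Condition on a pilot output outside that event. The projection $\Gamma$ can only reduce the error, and $\widehat\Sigma^{1/2}\sum\bar g_iu_i$ is unbiased for $\nabla V(z)$. Before projection the bias is
$$z-x^*-\widehat H^{-1}\nabla V(z)=\widehat H^{-1}(\widehat H-\bar H)(z-x^*)=O(n^{-4/5}).$$

The vectors $\widehat H^{-1}\widehat\Sigma^{1/2}u_i$ are orthogonal, with lengths $\widehat\sigma_i$. Since $w_i^\top\Sigma(z)w_i\le w_i^\top\widehat\Sigma w_i=1$, the variance is
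$$\sum_i\widehat\sigma_i^2\operatorname{Var}\bar g_i\le\sum_i\frac{\widehat\sigma_i^2}{n_i}\le\frac1{n'-N}\sum_i\frac{\widehat\sigma_i^2}{b_i}.$$
The last sum is the squared $k$-support norm of $(\widehat\sigma_i)$. This is a continuous function of $(\widehat H,\widehat\Sigma)$, and these matrices range over a compact set. By Lemma 5.1 it equals $\Lambda(0)+o(1)$. Finally $n'/n\to1$. □

### 5.3 Convergence with an unknown horizon

**Theorem 4** *For every $T>0$, Algorithm 3 has spacing $T$ and satisfies, uniformly over $\mathscr C$,*
$$n\,\mathbb E\|x_n-x^*\|^2\le k\,\|H^{-1}\|^2\|\Sigma\|\left(\frac{\sinh(\lceil r\rceil T/2)}{\sinh(T/2)}\right)^2+o(1),$$
*where the matrix norms are operator norms. If $k$ divides $N$ and $H,\Sigma$ are multiples of the identity, the main term equals $\Lambda(T)$.*

*Proof:* Up to time $n$ there are $O(\log\log n)$ pilots. They use $o(n)$ samples and make $O((\log\log n)^2)$ switches, all at deterministic times. So the spacing is $T$. The $n_j$ are deterministic and at least a constant multiple of $n$.

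The latest pilot completed before a large time $t$ has parameter at least $ct^{1/1.1}$. Its outputs $z_t$ and $\widehat H_t$ are bounded, so Lemma 5.1 shows that $z_t-x^*$ and $\widehat H_t-H$ are $O(t^{-1/3})$ in $L^4$. It follows that
$$\widehat H_n(z_t-x^*)-\nabla V(z_t)=O(t^{-2/3})\quad\text{in }L^2,\qquad t\le n.$$

Let $\bar\varepsilon_j$ be the mean of $\Pi^j(\nabla h(z_t,\xi_t)-\nabla V(z_t))$ over the times of block $j$. The definition of $x_n$ gives
$$\widehat H_n(x_n-x^*)=-\sum_j\bar\varepsilon_j+O(n^{-2/3})\quad\text{in }L^2.$$
By Burkholder's inequality $\bar\varepsilon_j=O(n^{-1/2})$ in $L^4$. Therefore $x_n-x^*=-H^{-1}\sum_j\bar\varepsilon_j+O(n^{-2/3})$ in $L^2$. Martingale differences are orthogonal and $\mathbb E\Sigma(z_t)\to\Sigma$, so
$$n\,\mathbb E\|x_n-x^*\|^2\le k\,\|H^{-1}\|^2\|\Sigma\|\sum_{i,j}\frac{n_i}{n_j}+o(1).$$

At the end of a period $[e^{jT},e^{(j+1)T})$, the block counts are asymptotically proportional to $1,e^T,\dots,e^{(\lceil r\rceil-1)T}$ in some order. The double sum then tends to $(\sinh(\lceil r\rceil T/2)/\sinh(T/2))^2$. During a period only one count changes, and the double sum is convex in that count, so it is largest at an endpoint. This proves the bound. The last claim is Proposition 4.1. □

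## 6 Conclusions

The cost of rare switching depends on whether the sample size is known. If it is not, the logarithmic schedule arising in [12] has the right order, but its parameter $T$ must be $O(k/N)$ to keep the variance within a constant factor of the optimum on isotropic problems. If the sample size is known, about $(N/k)^2\log\log n/\log(N/k)$ switches give the optimal variance when $k$ and $N/k$ are large. Asymptotically fewer switches give no uniform polynomial rate.

The results have some limits. They are asymptotic in $n$, with lower order terms that depend on $N$. For $T>0$ we have shown that $\Lambda(T)$ is attained only in the isotropic case with $k$ dividing $N$. Our algorithms store $N\times N$ matrices. Finally, the lower bounds concern general smooth objectives, and do not exclude gains from the rank one form that the sample Hessians have in [12].

## References

[1] A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. In *Advances in Neural Information Processing Systems 25*, 2012.

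[2] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. In *Proceedings of the 36th International Conference on Machine Learning*, 2019.

[3] D. S. Bernstein, L. Finkelstein and S. Zilberstein. Contract algorithms and robots on rays: unifying two scheduling problems. In *Proceedings of IJCAI*, 2003.

[4] R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM Journal on Numerical Analysis*, 10:327–344, 1973.

[5] R. P. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. *Numerische Mathematik*, 20:327–341, 1973.

[6] X. Chen, Z. Lai, H. Li and Y. Zhang. Online statistical inference for stochastic optimization via Kiefer–Wolfowitz methods. *Journal of the American Statistical Association*, 119, 2024.

[7] N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.

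[8] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] T. Fuji, P.-L. Poirion and A. Takeda. Theoretical analysis of the randomized subspace regularized Newton method for non-convex optimization. arXiv:2209.04170, 2022.

[11] R. M. Gower, D. Kovalev, F. Lieder and P. Richtárik. RSN: Randomized subspace Newton. arXiv:1905.10874, 2019.

[12] A. A. Kulkarni and V. S. Borkar. Finite dimensional approximation and Newton-based algorithm for stochastic approximation in Hilbert space. *Automatica*, 45(12):2815–2822, 2009.

[13] I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

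[14] A. M. McDonald, M. Pontil and D. Stamos. New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17(155):1–38, 2016.

[15] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

[16] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2):660–681, 2016.

[17] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

[18] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Mathematical Journal*, 19:118–122, 1967.

[19] H. Wang, J. Ye and S. Na. A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671, 2026.

[20] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
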